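# Exact Error Asymptotics of the Oracle Receiver with Bernoulli Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the mean square error of the oracle receiver for a $K$-sparse signal and $M$ Bernoulli measurements, in the presence of measurement noise, input noise and a perturbation of the sensing matrix. As soon as $M-K\ge(1+\delta)\log_2M$, the noise amplification factor equals the Gaussian value $K/(M-K-1)$ multiplied by $1-2/M+O(M^{-2}\ln M)$. The logarithm in the error disappears when $M/K$ stays away from $1$. The average is over all sensing matrices, with no exceptional event removed. The main tool is a tail bound for the pseudoinverse that has no additive term. We also show that the $r$-th moment of the error is governed by typical matrices when $M-K\ge(r+\delta)\log_2M$, and is superexponentially large when $M-K\le(r-1-\delta)\log_2M$. The formula for the mean extends to all symmetric laws on a finite set of integers.

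**Keywords:** Compressed Sensing, Oracle Receiver, Bernoulli random matrices, Pseudoinverse, Negative moments

## 1 Introduction

Compressed sensing reconstructs a sparse vector from few linear measurements. A standard benchmark for reconstruction algorithms is the oracle receiver, which is told the support and applies least squares there. Its error is controlled by

$$T=\|X^\dagger\|_F^2,$$

where $X$ is the normalized $M\times K$ submatrix of the sensing matrix on the support. For Gaussian entries $\mathbb ET=K/(M-K-1)$, which gives the exact analysis of Coluccia, Roumy and Magli [3].

Song, Chen and Gu [18] studied Bernoulli matrices with three sources of noise. With $\gamma=M/K$, they bound the amplification factor below by $1/\gamma$ and above by a larger expression. Their upper bound is allowed to fail with probability exceeding $1/\gamma^2$. They ask for an accurate formula for the average error, and for an extension to other distributions.

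The typical value of $T$ is understood. For fixed $\gamma>1$ it tends to $1/(\gamma-1)$ [2, 10], and its fluctuations are Gaussian [12, 15]. These results do not determine the mean. An invertible $K\times K$ sign matrix can have an inverse of norm $K^{(1/2+o(1))K}$ [1], while the standard estimate for the least singular value [16] leaves out an event of probability $e^{-cM}$. A worst-case bound on that event suffices only when $M$ is at least of order $K\ln K$.

This article controls the exceptional event down to $M=K+(1+\delta)\log_2M$. It then computes $\mathbb ET$, including its first non-Gaussian correction, uniformly in that range. It also proves that rare matrices do dominate the higher moments when there are too few extra measurements.

The notation is as follows. We write $s_j(B)$ for the $j$-th largest singular value, $B^\dagger$ for the Moore–Penrose inverse, $\|\cdot\|$ for the Euclidean or operator norm, and $e_j$ for the standard basis. We put

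$$d=M-K,\qquad \nu=d+1,\qquad R_n=1+\sqrt{n\ln(2n)}.$$

The constants $C,c>0$, and those in $O(\cdot)$, depend only on fixed parameters such as $\delta$, $r$ and the law of the entries. Throughout, $M$ is sufficiently large in terms of these parameters.

## 2 Problem Modeling

We use the model of [18],

$$\mathbf y=(\mathbf A+\mathbf E)(\mathbf x+\mathbf e)+\mathbf n ,$$

in which the five random objects on the right are independent.

- The signal $\mathbf x\in\mathbb R^N$ is supported on a fixed set $\Omega$ of size $K$, and $p_x=\mathbb E\|\mathbf x\|^2>0$.
- The $M\times N$ matrix $\mathbf A$ has i.i.d. entries, uniform on $\{\pm\sigma_A\}$.
- The entries of $\mathbf E$ are i.i.d., centered, and of variance $\sigma_E^2$.
- The noise $\mathbf n$ is centered with covariance $\Sigma_n$.
- The noise $\mathbf e$ is white on $\Omega$ and zero elsewhere, and $p_e=\mathbb E\|\mathbf e\|^2$.

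As in the Bernoulli case of [18], the sparsity basis is the identity and the input noise is restricted to $\Omega$. Remark 2 removes the latter restriction. The receiver outputs

$$\hat{\mathbf x}_\Omega=\mathbf A_\Omega^\dagger\mathbf y,\qquad \hat{\mathbf x}_{\Omega^c}=0,$$

and its normalized error is $\mathrm{mse}_0=\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2/p_x$. We write $X=\mathbf A_\Omega/\sigma_A$ and $\tau=\mathbb ET$. The event that $X$ has rank $K$ is denoted by $\mathcal F$.

## 3 Main Result

Define

$$\mathrm{ISNR}=\frac{p_x}{p_e},\qquad \mathrm{MSNR}=\frac{M\sigma_A^2p_x}{\operatorname{tr}\Sigma_n},\qquad \eta=\frac{\sigma_A^2}{\sigma_E^2},\qquad \Theta=\frac1{\mathrm{MSNR}}+\frac1\eta\Big(1+\frac1{\mathrm{ISNR}}\Big).$$

**Proposition 1 (Mean square error).** *Fix $\delta>0$ and let $1\le K\le M-(1+\delta)\log_2M$. Then*

$$\mathrm{mse}_0=\tau\,\Theta+\frac{1-\beta}{\mathrm{ISNR}}+\beta, \tag{1}$$

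*where $\beta=1-\mathbb E(\operatorname{rank}X)/K$ lies in $[0,e^{-cM}]$, and*

$$\tau=\frac{K}{M-K-1}\left(1-\frac2M+O\Big(\frac1{M^2}\ln\frac{eM}{M-K}\Big)\right). \tag{2}$$

*Conditionally on $\mathcal F$, the error is $\tau'\Theta+1/\mathrm{ISNR}$, where $\tau'=\mathbb E[T\mid\mathcal F]$ also satisfies (2).*

*Proof.* See Appendix 9.7. □

**Remark 1.** Throughout this range, Bernoulli matrices have a strictly smaller mean amplification factor than Gaussian matrices of the same power.

**Remark 2.** If $\mathbf e$ is white on all $N$ coordinates and $p_e$ still denotes its power on $\Omega$, then (1) holds with $\Theta$ increased by $(1+1/\eta)(N-K)/(K\cdot\mathrm{ISNR})$.

When $\mathbf n$ is white and $\mathcal F$ holds, the error for a given sensing matrix is $T\Theta+1/\mathrm{ISNR}$. The next result describes its higher moments.

**Proposition 2 (Higher moments).** *Fix real numbers $r\ge1$ and $\delta>0$.*

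*(a) If $M-K\ge(r+\delta)\log_2M$, then $\big(\mathbb E|\nu T/K-1|^r\big)^{1/r}\le C/\sqrt\nu$.*

*(b) If $0\le M-K\le(r-1-\delta)\log_2M$, then $\mathbb E[T^r\mid\mathcal F]\ge M^{(\delta-o(1))M}$.*

*Proof.* See Appendix 9.8. □

**Remark 3.** For Gaussian matrices, $\mathbb ET^r$ is finite as soon as $M-K+1>2r$. For Bernoulli matrices, every moment of order $r>1$ needs a logarithmic number of extra measurements. The necessary and the sufficient coefficient of $\log_2M$ differ by $1$, so their ratio tends to $1$ as $r$ grows.

Expanding (2) gives the following in the regime of [18].

**Corollary 1.** *If $M=\gamma K$ with $\gamma>1$ fixed, then*

$$\tau=\frac1{\gamma-1}\left(1+\frac{2-\gamma}{(\gamma-1)M}+O(M^{-2})\right).$$

**Remark 4.** The lower bound $1/\gamma$ and the approximate upper bound $1/\gamma+1/\gamma^2$ in [18, Corollary 1] are the first two partial sums of $1/(\gamma-1)=\sum_{j\ge1}\gamma^{-j}$. For fixed $\gamma$ and large $M$, both lie below the true value.

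## 4 Background

**Definition 1.** A law is *admissible* if it is the law of $\zeta/\sigma$, where $\zeta$ is symmetric, bounded and integer-valued, with variance $\sigma^2>0$. Its fourth cumulant is $\kappa=\mathbb E\zeta^4/\sigma^4-3$.

The Bernoulli law is admissible, with $\kappa=-2$.

### 4.1 Singular values and distances

In Lemmas 1 and 2, all random entries are i.i.d. with an admissible law.

**Lemma 1** ([16, Theorems 1.1 and 4.1]). *There is $c_0>0$ such that the following hold for all $\epsilon>0$.*

*(a) $\mathbb P\big(s_K(X)\le\epsilon(\sqrt M-\sqrt{K-1})\big)\le(C\epsilon)^{\nu}+e^{-cM}$. In particular, $\mathbb P(\mathcal F^c)\le e^{-cM}$.*

*(b) Let $H\subset\mathbb R^M$ be spanned by $M-m$ random vectors, where $0<m<c_0M$, and let $\xi$ be a further random vector. Then $\mathbb P(\operatorname{dist}(\xi,H)<\epsilon\sqrt m)\le(C\epsilon)^m+e^{-cM}$.*

**Lemma 2** (Hanson–Wright inequality, [17]). *For a fixed orthogonal projection $P$ of rank $m$ and all $t>0$,*

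$$\mathbb P(|\xi^TP\xi-m|>t)\le2\exp\big(-c\min(t^2/m,t)\big).$$

### 4.2 Rounding and binary matrices

**Lemma 3** (Randomized rounding). *Let $b_1,\dots,b_l\in[-1,1]^n$ with $l\le n$, and let $a_1,\dots,a_l$ be real. There are integers $m_j$ with $|m_j-a_j|\le1$ and $\|\sum_j(m_j-a_j)b_j\|_\infty\le R_n-1$.*

*Proof.* Round the $a_j$ to neighboring integers, independently and without bias. By Hoeffding's inequality, each coordinate violates the bound with probability at most $2/(2n)^2$. Take a union bound. □

**Lemma 4.** *As $n\to\infty$:*

*(a) ([14, Corollary 1.5]) A uniform matrix in $\{0,1\}^{(n-1)\times n}$ maps $\mathbb Z^n$ onto $\mathbb Z^{n-1}$ with probability tending to $0.43\ldots$*

*(b) ([19]) A uniform $n\times n$ sign matrix has determinant of absolute value $n^{(1/2-o(1))n}$ with probability $1-o(1)$.*

Changing the signs of rows and columns of a uniform $K\times K$ sign matrix brings it to the form

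$$\hat D=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2D\end{pmatrix}, \tag{3}$$

with $D$ uniform in $\{0,1\}^{(K-1)\times(K-1)}$. Here $|\det\hat D|=2^{K-1}|\det D|$, so Lemma 4(b) also holds for $0/1$ matrices. If $D$ is invertible, the lower right block of $\hat D^{-1}$ is $-D^{-1}/2$.

## 5 Theoretical Analysis

Symmetry reduces the problem to the study of $T$.

**Proposition 3.** *For every admissible law of the entries of $\mathbf A/\sigma_A$ and all $K\le M$, identity (1) holds. It holds conditionally on $\mathcal F$ with $(\tau,\beta)$ replaced by $(\tau',0)$.*

*Proof.* See Appendix 9.1. □

### 5.1 Upper Bound

A hyperplane can contain half of the vertices of the cube. The next lemma shows that a very thin slab contains few vertices once those vertices span the whole space.

**Lemma 5 (Spanning slabs).** *Let $v\in\mathbb R^n$ be a unit vector. Suppose that $S=\{\xi\in\{\pm1\}^n:|\langle\xi,v\rangle|\le\epsilon\}$ spans $\mathbb R^n$. Then for every integer $k\ge1$,*

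$$\big(|S|/2^n\big)^k\le(2^k+2n)\,\epsilon\,\exp\big(2nR_n/2^k\big).$$

*Proof.* See Appendix 9.2. □

**Proposition 4.** *Let $X$ be a Bernoulli matrix with $1\le K\le M$.*

*(a) Put $k=\lceil\log_2(\sqrt M\ln M)\rceil$ and $\Lambda=\exp(CM/\sqrt{\ln M})$. Then for all $t>0$,*

$$\mathbb P(\|X^\dagger\|\ge t)\le(\Lambda/t)^{\nu/k}.$$

*(b) Fix $r\ge1$ and $\delta>0$. There is $\alpha\in(0,1)$ such that, if $d\ge(r+\delta)\log_2M$, then every event $\mathcal E$ satisfies*

$$\mathbb E\big[\|X^\dagger\|^{2r}1_{\mathcal E}\big]\le CM^r\,\mathbb P(\mathcal E)^\alpha.$$

*Proof.* See Appendix 9.3. □

### 5.2 Expansion of the Mean

In this subsection the entries have any admissible law. Let $\xi\in\mathbb R^M$ have i.i.d. coordinates with this law, and let $g$ be a standard Gaussian vector. For a function $F$ on $\mathbb R^M$, put $\|F\|_*=\sup_Z\|F(Z)\|_{L^2}$. The supremum is over vectors $Z$ in which each coordinate $Z_j$ is either $t_j\xi_j$ or $t_jg_j$, with deterministic $t_j\in[0,1]$.

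**Lemma 6 (Lindeberg replacement).** *If $F$ is smooth and its derivatives have polynomial growth, then*

$$|\mathbb EF(\xi)-\mathbb EF(g)|\le C\sum_j\|\partial_j^4F\|_*, \tag{4}$$

$$\Big|\mathbb EF(\xi)-\mathbb EF(g)-\frac\kappa{24}\sum_j\mathbb E\,\partial_j^4F(g)\Big|\le C\sum_j\|\partial_j^6F\|_*+C\sum_{j\ne l}\|\partial_j^4\partial_l^4F\|_*. \tag{5}$$

*Proof.* See Appendix 9.4. □

We reveal the columns of $X$ in order and define orthogonal projections $P_m$ of rank $m$, for $m=M,M-1,\dots,\nu$. Start from $P_M=I$. Given $P_m$, let $\xi$ be column number $M-m+1$ and put

$$Q_m=\xi^TP_m\xi,\qquad y=P_m\xi/\|P_m\xi\|,\qquad P_{m-1}=P_m-yy^T.$$

If $P_m\xi=0$, take for $y$ a unit vector in the range of $P_m$, chosen by a fixed rule. On $\mathcal F$, the number $Q_m$ is the squared distance from $\xi$ to the span of the earlier columns. Let $S_m=\sum_i(P_m)_{ii}^2$.

**Lemma 7.** *Suppose $\nu\ge\log_2M$ and $\nu\le m\le M$.*

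*(a) For each fixed $L>0$ there is a constant $t_0\in(0,1/2)$ such that*

$$\mathbb P(Q_m<t_0m)+\mathbb P(\chi_m^2<t_0m)\le M^{-L}.$$

*(b) $\mathbb E(P_m)_{ii}^3\le C(m/M)^3$ for every $i$.*

*(c) $\dfrac{\mathbb ES_\nu}{\nu(\nu+2)}=\dfrac1{M+2}+O\Big(\dfrac{\ln(eM/\nu)}{M^2}\Big)$.*

*Proof.* See Appendix 9.5. □

### 5.3 Lower Bound

Alon and Vu [1] constructed extremely ill-conditioned sign matrices. For Proposition 2(b) we need to know that there are many of them.

**Proposition 5.** *Let $X$ be a Bernoulli matrix and let $K\to\infty$. With probability at least $K^{-(1+o(1))K}2^{-Kd}$, the event $\mathcal F$ holds and*

$$\|X^\dagger\|\ge K^{(1/2-o(1))K}/\sqrt{d+1}.$$

*Proof.* See Appendix 9.6. □

## 6 Related Work

For fixed $\gamma>1$, the central limit theorems of Pan and Zhou [15] and of Najim and Yao [12] contain a fourth-cumulant shift. The term $-2/M$ in (2) is therefore already implicit there, as the centering of a limit law. Proposition 1 establishes it for the untruncated expectation, with a remainder of order $M^{-2}$ up to a logarithm, and uniformly up to almost square matrices.

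The closest result on expectations that we know is due to Dereziński, Liao, Dobriban and Mahoney [5, Proposition 4]. It covers general sub-Gaussian sketches. In our setting it gives relative error $O(\sqrt K/M)$ for $M\ge CK$, after conditioning on an event that excludes ill-conditioned matrices. Mourtada [11] bounds the untruncated expected inverse trace under a small-ball condition that excludes discrete laws. The recent sharp estimates for square sign matrices [7, 8] concern singularity and the lower tail of the least singular value. That tail includes the singularity probability, and so is never below an exponentially small level.

Several ingredients of our proofs have precedents. Vertices of the cube near a hyperplane were studied by Goldberg [6] and by De, Diakonikolas, Feldman and Servedio [4]. The packing of translates in Lemma 5 is in the spirit of the tradeoff in [13] between concentration and the number of subset sums. Conditioning on the rows that determine a normal vector is standard in singularity problems [9]. The maximal-volume choice of rows, randomized rounding and Lindeberg's method are classical.

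The following extension addresses the second question of [18]. Its proof uses maximal dissociated sets, as in Tao and Vu [20].

**Proposition 6.** *Let the entries of $\mathbf A/\sigma_A$ be i.i.d. with an admissible law. There is $C_0$, depending only on that law, such that for $1\le K\le M-C_0\log_2M$ the conclusions of Proposition 1 hold with (2) replaced by*

$$\tau=\frac K{M-K-1}\left(1+\frac\kappa M+O\Big(\frac1{M^2}\ln\frac{eM}{M-K}\Big)\right).$$

*Proof.* See Appendix 9.9. □

**Remark 5.** No such formula holds for all sub-Gaussian laws. Let each entry be zero with probability $1/2$ and Gaussian otherwise. With positive probability, the first column has a single nonzero entry $g_1$ and the other columns have no zeros. On this event $X$ almost surely has full rank and $T\ge g_1^{-2}$. Hence $\tau=\infty$.

## 7 Numerical Results

We report no simulations, but two cases can be checked directly. For $K=1$ we have $T=1/M$, which is exactly the main term of (2). For $K=2$, let $s$ be the inner product of the two columns. On $\mathcal F$ we have $T=2M/(M^2-s^2)$, and expanding in $s^2/M^2$ gives

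$$\tau=\frac2M\Big(1+\frac1M+\frac3{M^2}+O(M^{-3})\Big).$$

This agrees with the main term $\frac2M\big(1+\frac1{M-3}\big)$.

For the parameters $M=100$ and $K=20$ used in [18], the main term of (2) is $0.2481$ and the Gaussian value is $0.2532$. The two estimates discussed in Remark 4 are $0.20$ and $0.24$.

## 8 Conclusion

With $(1+\delta)\log_2M$ extra measurements, the mean amplification factor of the Bernoulli oracle receiver is the Gaussian one multiplied by $1-2/M$, up to a relative error $O(M^{-2}\ln M)$. For every moment of order $r>1$, a logarithmic number of extra measurements is both necessary and sufficient.

We have not determined the exact coefficient of $\log_2M$, which lies between $r-1$ and $r$. In particular, we have not shown that logarithmic oversampling is necessary for the mean itself.

## 9 Appendix

### 9.1 Proof of Proposition 3

Let $\Pi=X^\dagger X$ and $\mathbf z=\mathbf E(\mathbf x+\mathbf e)+\mathbf n$. Then

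$$\hat{\mathbf x}_\Omega-\mathbf x_\Omega=-(I-\Pi)\mathbf x_\Omega+\Pi\mathbf e_\Omega+\sigma_A^{-1}X^\dagger\mathbf z .$$

The first two terms are orthogonal, and $\mathbf z$ is centered given $(X,\mathbf x,\mathbf e)$. So all cross terms vanish in expectation.

The law of $X$ is invariant under signed permutations of its rows and of its columns. Therefore

$$\mathbb E\Pi=(1-\beta)I_K,\qquad \mathbb E[(X^\dagger)^TX^\dagger]=(\tau/M)I_M.$$

Also, $\mathbf z$ is independent of $X$, and $\mathbb E\|\mathbf z\|^2=\operatorname{tr}\Sigma_n+M\sigma_E^2(p_x+p_e)$. Adding the three squared norms gives (1). Conditioning on $\mathcal F$ preserves the symmetries and makes $\Pi=I$.

For Remark 2, include $(\mathbf A+\mathbf E)_{\Omega^c}\mathbf e_{\Omega^c}$ in $\mathbf z$. This adds $M(\sigma_A^2+\sigma_E^2)(N-K)p_e/K$ to $\mathbb E\|\mathbf z\|^2$. □

### 9.2 Proof of Lemma 5

Put $W=2^k$ and

$$Z=\Big\{\sum_{i=0}^{k-1}2^i\xi^{(i)}:\ \xi^{(i)}\in S\Big\}.$$

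Each odd integer in $(-W,W)$ has exactly one representation $\sum_{i<k}\pm2^i$. Hence $|Z|=|S|^k$. Every $z\in Z$ has odd coordinates in $(-W,W)$ and satisfies $|\langle z,v\rangle|<W\epsilon$.

Choose a basis $b_1,\dots,b_n$ of $\mathbb R^n$ from $S$. For $t\in[0,1]$, write $tv=\sum_ja_jb_j$ and apply Lemma 3. The integer vector $w_t=\sum_jm_jb_j$ satisfies

$$\|w_t\|_\infty\le R_n,\qquad |\langle w_t,v\rangle-t|\le n\epsilon.$$

Let $h=(W+2n)\epsilon$. On $Z+2w_t$, the functional $\langle\cdot,v\rangle$ takes values in $(2t-h,2t+h)$. So these translates are disjoint as $t$ runs over the multiples of $h$ in $[0,1]$, and there are at least $1/h$ of them.

All their points have odd coordinates of absolute value at most $W-1+2\lfloor R_n\rfloor$. Counting such points gives

$$|S|^k/h\le(W+2R_n)^n\le2^{kn}\exp(2nR_n/W).\qquad\square$$

### 9.3 Proof of Proposition 4

**(a)** Put $\epsilon=1/t$. Suppose $\|X^\dagger\|\ge t$, and let $n\ge1$ be the rank of $X$. Let $X'$ consist of $n$ independent columns of $X$. Since $X'X'^T\preceq XX^T$, we have $0<s_n(X')\le s_n(X)\le\epsilon$.

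Choose a set $I$ of $n-1$ rows of $X'$ that span a parallelepiped of maximal volume $V>0$. Let $v\in\mathbb R^n$ be a unit normal to them. (For $n=1$, take $V=1$ and $v=1$.) We claim that every row $\xi$ of $X'$ satisfies

$$|\langle\xi,v\rangle|\le\sqrt n\,\epsilon. \tag{6}$$

Assume $\langle\xi,v\rangle\ne0$, and let $Y$ be the square matrix formed by $\xi$ and the rows in $I$. Then $|\det Y|=V|\langle\xi,v\rangle|$. The norm of the $j$-th column of $Y^{-1}$ is the volume spanned by the rows of $Y$ other than the $j$-th, divided by $|\det Y|$. By maximality of $V$, it is at most $1/|\langle\xi,v\rangle|$. Since $s_n(Y)\le s_n(X')$, we obtain

$$1/\epsilon\le\|Y^{-1}\|\le\sqrt n/|\langle\xi,v\rangle|,$$

which proves (6). As $X'$ has rank $n$, the vertices in the slab (6) span $\mathbb R^n$.

Now fix $n$, the set of columns and the set $I$, and condition on the rows in $I$. When these rows are independent, they determine the slab. If the slab is spanning, Lemma 5 shows that each remaining row lies in it with probability at most $\rho$, where

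$$\rho^k=(2^k+2M)\sqrt M\,\epsilon\,\exp(2MR_M/2^k).$$

There are $j=M-n+1\ge\nu$ remaining rows, and they are independent. The columns and $I$ can be chosen in $\binom Kn\binom M{n-1}\le M^{2j}$ ways. Thus

$$\mathbb P(\|X^\dagger\|\ge t)\le\min\Big(1,\sum_{j\ge\nu}(M^2\rho)^j\Big)\le(2M^2\rho)^\nu. \tag{7}$$

For the stated $k$, we have $2MR_M/2^k=O(M/\sqrt{\ln M})$ and $(2M^2)^k=e^{O(\ln^2M)}$. Hence $(2M^2\rho)^k\le\Lambda/t$, as required.

**(b)** Let $U=\|X^\dagger\|$, $p=2r+\delta/2$ and $q=2r+\delta$. Since $k=(1/2+o(1))\log_2M$, we have $\nu/k\ge q+\delta/2$. Integrating (a) gives

$$\mathbb EU^q\le C\Lambda^q=e^{o(M)}.$$

The event $U\ge t$ implies $s_K(X)\le1/t$. Also $\sqrt M-\sqrt{K-1}\ge1/(2\sqrt M)$. So Lemma 1(a) gives

$$\mathbb P(U\ge t)\le(C\sqrt M/t)^\nu+e^{-cM}.$$

Put $t_1=e^{cM/(2p)}$. Since $\nu\ge p+1$, integration over $[0,t_1]$ gives

$$\mathbb E\min(U,t_1)^p\le CM^{p/2}+e^{-cM/2}.$$

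The same tail bound gives $\mathbb P(U>t_1)\le e^{-c'M}$. By Hölder's inequality,

$$\mathbb E[U^p1_{U>t_1}]\le e^{o(M)}e^{-c'(1-p/q)M}\le1.$$

Therefore $\mathbb EU^p\le CM^{p/2}$. Another application of Hölder's inequality proves (b), with $\alpha=1-2r/p$. □

### 9.4 Proof of Lemma 6

Let $Z^j=(\xi_1,\dots,\xi_{j-1},0,g_{j+1},\dots,g_M)$. Then $\mathbb EF(\xi)-\mathbb EF(g)=\sum_j\Delta_j$, where

$$\Delta_j=\mathbb EF(Z^j+\xi_je_j)-\mathbb EF(Z^j+g_je_j).$$

Expand both terms in the $j$-th coordinate by Taylor's formula with integral remainder. By Cauchy–Schwarz, the remainder of order $s$ has expectation $O(\|\partial_j^sF\|_*)$. The odd moments of $\xi_j$ and $g_j$ vanish, and their second moments agree. Taking $s=4$ gives (4). Taking $s=6$ gives

$$\Delta_j=\frac\kappa{24}\,\mathbb E\,\partial_j^4F(Z^j)+O(\|\partial_j^6F\|_*).$$

Replacing $Z^j$ by $Z^j+g_je_j$ in the main term costs $O(\|\partial_j^6F\|_*)$. We then replace $\xi_1,\dots,\xi_{j-1}$ by Gaussians, applying the argument for (4) to $\partial_j^4F$. This costs $O(\sum_{l<j}\|\partial_l^4\partial_j^4F\|_*)$ and proves (5). □

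### 9.5 Proof of Lemma 7

**(a)** For $m<c_0M$, Lemma 1 gives $\mathbb P(Q_m<t_0m)\le(C\sqrt{t_0})^m+2e^{-cM}$. For $m\ge c_0M$, Lemma 2 gives the bound $2e^{-cM}$. Chernoff's inequality gives $\mathbb P(\chi_m^2<t_0m)\le(et_0)^{m/2}$. Since $m\ge\log_2M$, a small constant $t_0$ suffices.

**(b)** Condition on $P=P_m$, and let $\xi$ be the next column and $Q=Q_m$. If $P_{ii}=0$, this entry stays zero. Otherwise put $u=Pe_i/\sqrt{P_{ii}}$ and $Y=\langle u,y\rangle^2\in[0,1]$. Then

$$(P_{m-1})_{ii}=P_{ii}(1-Y),\qquad YQ=\langle u,\xi\rangle^2.$$

Consequently $\mathbb E[YQ]=1$, and

$$\mathbb E[YQ^2]=\mathbb E[\langle u,\xi\rangle^2Q]=m+2+\kappa\sum_ju_j^2P_{jj}\le m+C.$$

By Cauchy–Schwarz, $\mathbb EY\ge1/(m+C)$. By Lemma 2,

$$\mathbb EY^2\le4m^{-2}\,\mathbb E\langle u,\xi\rangle^4+\mathbb P(Q<m/2)\le C/m^2.$$

Therefore

$$\mathbb E(1-Y)^3\le1-3\mathbb EY+3\mathbb EY^2\le\exp(-3/m+C/m^2).$$

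Multiplying these bounds over the ranks $M,M-1,\dots,m+1$ proves (b).

**(c)** We first record a derivative estimate. Fix a projection $P$ of rank $m$ and put $p_j=P_{jj}/m$. Then $\sum_jp_j=1$, so Cauchy–Schwarz gives

$$\Big(\sum_jp_j^2\Big)^2\le\sum_jp_j^3. \tag{8}$$

Let $Z$ be any vector allowed in the definition of $\|\cdot\|_*$. Its coordinates are independent, centered and uniformly sub-Gaussian. Hence $\|(PZ)_j\|_{L^q}\le C_q\sqrt{P_{jj}}$ for every $q$.

The first derivatives of $z^TPz/m$ are $2(Pz)_j/m$, which at $Z$ have $L^q$ norm at most $C_q\sqrt{p_j}$. The second derivatives are $2P_{jl}/m$, which are at most $2\sqrt{p_jp_l}$ in absolute value. Let $\psi$ be a fixed smooth function that is bounded together with all its derivatives, and let $\Psi(z)=\psi(z^TPz/m)$. The chain rule and Hölder's inequality give

$$\|\partial_{j_1}\cdots\partial_{j_s}\Psi(Z)\|_{L^q}\le C_{q,s,\psi}\sqrt{p_{j_1}\cdots p_{j_s}}. \tag{9}$$

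Given $t_0$ from (a), fix a smooth function $\phi$ such that

$$\phi(t)=0\ \ (t\le t_0/2),\qquad 0\le\phi(t)\le1/t\ \ (t>0),\qquad \phi(t)=1/t\ \ (t\ge t_0). \tag{10}$$

In this proof we take $L=2$. Condition on $P=P_m$, where $m>\nu$. We have

$$S_{m-1}-S_m=\sum_i(y_i^4-2P_{ii}y_i^2).$$

For $a=1,2$ define

$$F_{i,a}(z)=\Big(\frac{(Pz)_i^2}{m}\,\phi\Big(\frac{z^TPz}m\Big)\Big)^a,\qquad G=\sum_i(F_{i,2}-2P_{ii}F_{i,1}).$$

Then $G(\xi)=S_{m-1}-S_m$ whenever $Q_m\ge t_0m$. Both sides are always at most $3$ in absolute value.

Indices $i$ with $P_{ii}=0$ contribute nothing. For the others, put $u_{ij}=P_{ij}/\sqrt{P_{ii}}$, so that $u_{ij}^2\le mp_j$. Leibniz's rule and (9) give

$$\|\partial_j^4F_{i,a}\|_*\le Cp_i^a\sum_{b=0}^{2a}|u_{ij}|^bp_j^{2-b/2}.$$

The sum is a geometric progression, so it is controlled by its first and last terms. Using $P_{ii}=mp_i$ and $u_{ij}^4\le mu_{ij}^2p_j$, we obtain

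$$\sum_j\|\partial_j^4G\|_*\le Cm\sum_{i,j}p_i^2\big(p_j^2+u_{ij}^2p_j\big)\le C'm\sum_ip_i^3. \tag{11}$$

The last step uses (8) and

$$\sum_{i,j}p_i^2u_{ij}^2p_j=\frac1m\sum_{i,j}p_ip_jP_{ij}^2\le\frac1m\sum_{i,j}p_i^2P_{ij}^2=\sum_ip_i^3.$$

By (b), the right side of (11) has expectation $O(m/M^2)$.

For Gaussian $g$, the vector $Pg/\|Pg\|$ is uniform on the unit sphere of the range of $P$. Its $i$-th coordinate has second moment $P_{ii}/m$ and fourth moment $3P_{ii}^2/(m(m+2))$. By (a),

$$\mathbb E_gG(g)=\Big(\frac3{m(m+2)}-\frac2m\Big)S_m+O(M^{-2}).$$

Now apply (4), average over $P$, and use (a) once more. This yields

$$\mathbb ES_{m-1}=\frac{(m-1)(m+1)}{m(m+2)}\,\mathbb ES_m+O\Big(\frac m{M^2}\Big).$$

So $\mathbb ES_m/(m(m+2))$ changes by $O(1/(mM^2))$ at each step. It equals $1/(M+2)$ at $m=M$. Summing over $\nu<m\le M$ proves (c). □

### 9.6 Proof of Proposition 5

We complete a typical binary matrix to an almost singular one by adding about $\frac12\log_2K$ rows and columns.

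**Step 1: a small block that encodes integers.** Fix $b\ge3$, and let $\lambda\in(1,2)$ solve $\sum_{i=1}^{b-1}\lambda^{-i}=1$. Note that $\lambda\to2$ as $b\to\infty$. Define

$$a_1=1,\qquad a_j=\sum_{i=\max(1,j-b+1)}^{j-1}a_i\quad(j\ge2).$$

By induction, $a_j\ge\lambda^{j-b}$. Put $\ell=b+\lceil\log_\lambda R_K\rceil$ and $h=\ell+b$.

Let $w\in\mathbb Z^h$ have the entries $a_1,\dots,a_\ell$, followed by one extra entry for each residue class modulo $b$. The extra entry of a class is minus the sum of the $a_i$, $i\le\ell$, whose indices lie in that class.

The following $h-1$ sets of coordinates have $w$-sum zero:

- for each class, its indices together with its extra coordinate;
- for each $2\le j\le\ell$, the set just described for the class of $j$, with $j$ replaced by the indices $\max(1,j-b+1),\dots,j-1$. None of these indices lies in the class of $j$.

Let $G\in\{0,1\}^{h\times(h-1)}$ have the indicators of these sets as its columns, so that $w^TG=0$. Any vector in the left kernel of $G$ satisfies the recurrence for $a_j$ and the class relations, and so is determined by its first entry. Hence $G$ has rank $h-1$.

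Let $s=\sum_{j\le\ell}a_j\ge R_K$. Since $a_1=1$ and $a_j\le\sum_{i<j}a_i$ for $j\ge2$, the subset sums of $a_1,\dots,a_\ell$ cover all integers in $[0,s]$. The extra entries add up to $-s$. Thus every integer in $[-R_K,R_K]$ is a subset sum of $w$.

**Step 2: the completion.** Put $n=K-h$, and let $B$ be uniform in $\{0,1\}^{(n-1)\times n}$. Let $v\in\mathbb Z^n$ be its vector of signed maximal minors, so that $Bv=0$. By Lemma 4, with probability at least $0.4$ the matrix $B$ is surjective over $\mathbb Z$ and $\|v\|\ge K^{(1/2-o(1))K}$. Fix such a $B$.

Surjectivity implies that the entries of $v$ have greatest common divisor $1$. So there is $z_0\in\mathbb Z^n$ with $\langle z_0,v\rangle=1$. Write $z_0=B^Tf_0+v/\|v\|^2$ with $f_0$ real, and round $f_0$ by Lemma 3. Subtracting the resulting integer combination of rows of $B$ gives

$$z=B^Tf+v/\|v\|^2\in\mathbb Z^n,\qquad \|z\|_\infty\le R_K,$$

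for some real vector $f$. By Step 1, there is $Y\in\{0,1\}^{h\times n}$ with $w^TY=z^T$. Define

$$D=\begin{pmatrix}B&0\\Y&G\end{pmatrix}\in\{0,1\}^{(K-1)\times(K-1)}.$$

This matrix is invertible. Indeed, suppose $Bu=0$ and $Yu+Gu'=0$. Then $u=tv$ for some $t$. Multiplying the second equation by $w^T$ gives $t\langle z,v\rangle=0$, so $t=0$. Then $u'=0$ because $G$ has full column rank.

On the other hand, $(-f^T,w^T)D=(v^T/\|v\|^2,0)$ and $\|w\|\ge1$. Therefore $\|D^{-1}\|\ge\|v\|$.

**Step 3: counting.** Given $B$, we have prescribed at most $2hK$ further entries. By (3), the top $K\times K$ block $X_0$ of $X$ is invertible with $\|X_0^{-1}\|\ge K^{(1/2-o(1))K}$ with probability at least

$$0.4\cdot2^{-2hK}=K^{-(1/\log_2\lambda+o(1))K}.$$

Since $b$ is arbitrary, this probability is at least $K^{-(1+o(1))K}$.

With conditional probability $2^{-Kd}$, the other $d$ rows of $X$ all equal the first row. In that case $X$ has rank $K$ and $s_K(X)\le\sqrt{d+1}\,s_K(X_0)$. □

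### 9.7 Proof of Proposition 1

Identity (1) and its conditional form are Proposition 3. Also $\beta\le\mathbb P(\mathcal F^c)\le e^{-cM}$. It remains to prove (2). We keep $\kappa$ general for use in Appendix 9.9.

**Removing the singularity.** Let $\xi$ be the last column of $X$, and write $P=P_\nu$, $Q=Q_\nu$ and $U=\|X^\dagger\|$. On $\mathcal F$, the Schur complement formula gives

$$((X^TX)^{-1})_{KK}=1/Q\le U^2.$$

The columns are exchangeable, so $\mathbb E[T1_{\mathcal F}]=K\,\mathbb E[Q^{-1}1_{\mathcal F}]$. We also always have $T\le KU^2$.

Take $\alpha$ from Proposition 4(b) with $r=1$. Apply Lemma 7(a) with $L=6/\alpha$, choose $\phi$ as in (10), and put

$$F(z)=\phi(z^TPz/\nu),\qquad \mathcal E=\mathcal F^c\cup\{Q<t_0\nu\}.$$

Then $\mathbb P(\mathcal E)\le2M^{-L}$. The function $F$ is bounded, and $F(\xi)=\nu/Q$ outside $\mathcal E$. Hence

$$\Big|\frac\nu K\tau-\mathbb EF(\xi)\Big|\le2\nu\,\mathbb E[U^21_{\mathcal E}]+C\,\mathbb P(\mathcal E)=O(M^{-4}). \tag{12}$$

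The same estimate holds with $\mathbb E[T1_{\mathcal F}]$ in place of $\tau$. It then holds for $\tau'$ as well, because $\mathbb P(\mathcal F)\ge1-e^{-cM}$.

**Comparison with a Gaussian column.** Condition on $P$ and put $p_j=P_{jj}/\nu$. By (5), (8) and (9),

$$\mathbb E_\xi F(\xi)=\mathbb E_gF(g)+\frac\kappa{24}\sum_j\mathbb E_g\partial_j^4F(g)+O\Big(\sum_jp_j^3\Big). \tag{13}$$

**The Gaussian terms.** The variable $V=g^TPg$ has the $\chi^2_\nu$ law. By Cauchy–Schwarz and Lemma 7(a),

$$\mathbb E[(\nu/V)1_{V<t_0\nu}]=O(M^{-3}). \tag{14}$$

Therefore $\mathbb E_gF(g)=\nu/(\nu-2)+O(M^{-3})$.

Since $F(z)=F(Pz)$, the derivative $\partial_j$ acts on $F$ as $\sqrt{P_{jj}}$ times the derivative along a unit vector $u$ in the range of $P$. Gaussian integration by parts gives

$$\mathbb E_g\partial_j^4F(g)=P_{jj}^2\,\mathbb E\big[(\langle u,g\rangle^4-6\langle u,g\rangle^2+3)\,\phi(V/\nu)\big].$$

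Given $V$, the polynomial in parentheses has mean

$$\frac{3V^2}{\nu(\nu+2)}-\frac{6V}\nu+3,$$

which is bounded for $V\le\nu$. So by (14) we may replace $\phi(V/\nu)$ by $\nu/V$, at a cost $O(M^{-3})$. The resulting expectation is

$$\nu\Big(\frac3{\nu+2}-\frac6\nu+\frac3{\nu-2}\Big)=\frac{24}{\nu^2-4}.$$

Since $S_\nu\le M$, equation (13) becomes

$$\mathbb E_\xi F(\xi)=\frac\nu{\nu-2}\Big(1+\frac{\kappa S_\nu}{\nu(\nu+2)}\Big)+O\Big(\sum_jp_j^3+M^{-2}\Big).$$

**Averaging over $P$.** Lemma 7(b) gives $\mathbb E\sum_jp_j^3=O(M^{-2})$. Together with Lemma 7(c) and (12), this yields

$$\tau=\frac K{\nu-2}\Big(1+\frac\kappa{M+2}+O\Big(\frac{\ln(eM/\nu)}{M^2}\Big)\Big),$$

and likewise for $\tau'$. Finally, $\nu-2=M-K-1$, $1/(M+2)=1/M+O(M^{-2})$, and $\kappa=-2$. □

### 9.8 Proof of Proposition 2

**(a)** Use the notation of Appendix 9.7. This time take $\alpha$ from Proposition 4(b) for the given $r$, and take $L=3r/\alpha$. On $\mathcal F$, the variable $T/K$ is the average of the diagonal entries of $(X^TX)^{-1}$. By exchangeability and Minkowski's inequality,

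$$\|(\nu T/K-1)1_{\mathcal F}\|_{L^r}\le\|(\nu/Q-1)1_{\mathcal F}\|_{L^r}.$$

Outside $\mathcal E$ we have $|\nu/Q-1|\le|Q-\nu|/(t_0\nu)$. By Lemma 2, this has $L^r$ norm $O(\nu^{-1/2})$.

The remaining contributions come from $\mathcal E\cap\mathcal F$ and from $\mathcal F^c$. Each is at most $\|(1+MU^2)1_{\mathcal E}\|_{L^r}$, which is $O(M^{2-\alpha L/r})=O(1/M)$ by Proposition 4(b).

**(b)** Here $K=M-O(\ln M)$ and $2^{-Kd}\ge M^{-(r-1-\delta)K}$. Since $T\ge\|X^\dagger\|^2$, Proposition 5 gives

$$\mathbb E[T^r\mid\mathcal F]\ge(d+1)^{-r}K^{(r-1-o(1))K}2^{-Kd}\ge M^{(\delta-o(1))M}.\qquad\square$$

### 9.9 Proof of Proposition 6

Only Lemma 5 needs a substitute. Let the integer variable $\zeta$ of Definition 1 be bounded by $b$, and let $\pi_0<1$ be its largest atom. Let $v\in\mathbb R^n$ be a unit vector, with $n\le M$. Suppose that

$$S=\{z\in(\operatorname{supp}\zeta)^n:|\langle z,v\rangle|\le\epsilon\}$$

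spans $\mathbb R^n$.

Choose a maximal set $J\subset\{1,\dots,n\}$ with the following property: $|\langle a,v\rangle|>2\epsilon$ for every nonzero integer vector $a$ that is supported in $J$ and has $\|a\|_\infty\le2b$. Put $h=|J|$. Two points of $S$ that agree outside $J$ must be equal. Hence $S$ has probability at most $\pi_0^h$.

By maximality, for each $i\notin J$ there is an integer vector $a$ supported in $J\cup\{i\}$ with $a_i\ne0$, $\|a\|_\infty\le2b$ and $|\langle a,v\rangle|\le2\epsilon$. Take $b$ to be an integer and put $q=(2b)!$. Multiplying each relation by the integer $q/a_i$, we get

$$qv=Hv_J+f,\qquad \|f\|_\infty\le2q\epsilon.$$

Here $H$ is an $n\times h$ integer matrix with entries $O(1)$, and its rows indexed by $J$ form $qI_h$. For $z\in S$ it follows that $|\langle H^Tz,v_J\rangle|\le Cn\epsilon$.

Suppose $h\ge1$. Since $S$ spans $\mathbb R^n$, some $h$ of the vectors $H^Tz$ are independent. They form the rows of an integer matrix $G$ with $\|G\|\le Cn^2$ and $|\det G|\ge1$. Thus $\|G^{-1}\|\le(Cn^2)^{h-1}$, and $\|v_J\|\le(Cn^2)^h\epsilon$. Whether or not $h=0$, we conclude that

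$$1\le\|qv\|\le(C_1M^2)^{h+1}\epsilon.$$

So $S$ has probability at most $\pi_0^{-1}\epsilon^{1/k}$, where $k=\ln(C_1M^2)/\ln(1/\pi_0)$.

The proof of (7) now applies with $\rho=\pi_0^{-1}(\sigma\sqrt M/t)^{1/k}$. It gives Proposition 4(a) with this $k$ and with $\Lambda=e^{O(\ln^2M)}$. Choose $C_0\ge1$ so large that $d\ge C_0\log_2M$ implies $\nu/k\ge4$. Then the proof of Proposition 4(b) applies with $r=\delta=1$. Proposition 3, Lemmas 6 and 7, and the computation in Appendix 9.7 hold for every admissible law, so the result follows. □
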